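# Template Matching by Subsampled Circulant Matrix under Timing Errors: A Sharp Threshold for Random Binary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsieh, Lu and Pei fold a random binary signal of length $N$ into $M$ sums, and find a template of length $K$ in the fold once $KM/N$ exceeds a multiple of $\log M$. We ask how large the fold must be when the template loses and gains samples at random. We assume i.i.d. clock steps with a fixed aperiodic law of mean $\mu$ and variance $0<\sigma^2<\infty$, with $M\mid N$, $M\ge 3\mu K$ and $M,N/M\to\infty$. The answer is the sharp threshold
$$\frac{\gamma^4KM^2}{\sigma^2N^2}=12\ln\frac{M}{\sqrt K},$$
where $\gamma$ is the reliability of one template sample. Above it, the position modulo $M$ can be found to any precision $\Delta\gg\sqrt K$. Below it, no algorithm using the fold reaches even precision $o(M)$. The constant 12 comes from the Lyapunov exponents of the stochastic heat equation. For $\ln^5N\le K=o(N)$ and precision just above $\sqrt K$, we also show that the smallest possible summary of the signal has $(1+o(1))\frac{N}{\gamma^2K}\log_2\frac{N}{\sqrt K}$ bits, whatever $\sigma$ is.

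**Keywords:** Circulant matrix, Deletion channel, Directed polymer, Subsampling, Template matching

## 1. Introduction

Template matching asks where a short noisy excerpt $t$ lies in a long signal $x$. For a uniformly random $x\in\{\pm1\}^N$, Hsieh, Lu and Pei [1] apply a subsampled circulant matrix that replaces $x$ by its *fold*
$$y_k=\sum_{i=0}^{L-1}x_{k+iM},\qquad k\in\mathbb Z_M,\quad L=N/M. \tag{1}$$
Correlating $y$ with $t$ gives the position modulo $M$ when $KM/N\ge C\log M$. The Chinese Remainder Theorem then combines two folds. For $M$ proportional to $K$, the condition is $K^2\gtrsim N\log N$.

Their analysis assumes that the template is sampled by a perfect clock. A real receiver may drop or insert samples, and then no single shift aligns $t$ with $x$. How far can one still fold?

We model the clock by i.i.d. nonnegative integer steps $D_j$, with $S_j=D_1+\dots+D_j$. The position $m$ is uniform in $\mathbb Z_N$, and for $1\le j\le K$,
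$$t_j=\begin{cases}e_j\,x_{m+S_j}&\text{if }D_j>0,\\ \text{a fresh uniform sign}&\text{if }D_j=0.\end{cases}$$
The $e_j$ are i.i.d. signs of mean $\rho\in(0,1]$, and all sources of randomness are independent. Write
$$\mu=\mathbb ED_1,\qquad \sigma^2=\operatorname{Var}D_1,\qquad \alpha=\Pr[D_1>0],\qquad \gamma=\alpha\rho .$$
The step law is fixed and $0<\sigma<\infty$. It is also aperiodic, meaning that the differences of its possible values have greatest common divisor 1. For example, independent deletions with probability $\delta$ give $\alpha=1$ and $\sigma^2=\delta/(1-\delta)^2$.

Three lines of earlier work are relevant.

- **Folding and Fourier subsampling.** Folding was used for GPS in [2] and for sublinear shift finding in [3]. For polynomially long templates, [4] stores $O((N/K)\log N)$ Fourier coefficients. These guarantees assume a perfect clock.
- **Compressed identification.** Tuncel [5] determined the storage needed to identify aligned records through a memoryless channel. Extremum encoding for delay estimation appears in [6], and sketches for read overlaps in [7].
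- **Directed polymers.** Hwa and Lässig [8] related sequence alignment to polymers, and planted paths in independent noise are studied in [9, 10]. For independent disorder, the weak-disorder limit is the stochastic heat equation [11, 12]. Nakashima [13] found the fourth-order asymptotics of the free energy without a planted path.

In this paper we find the exact threshold for one fold (Theorem 3). To our knowledge, even its order was unknown. The picture differs from [1] in two ways.

1. The governing quantity is $K(M/N)^2$ instead of $KM/N$. For $M$ proportional to $K$, the required template length rises from $(N\log N)^{1/2}$ to $(N^2\log N)^{1/3}$.
2. This loss is caused by folding. The size of an optimal summary does not depend on $\sigma$ (Theorem 5).

## 2. Notations

Entropy $H$ and mutual information $I$ are in nats. The letter $C$ denotes constants that depend only on the step law. Put
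$$u_i=\frac{y_i}{\sqrt L},\qquad \beta=\frac{\rho}{\sqrt L},\qquad n_0=\Big\lceil\frac{\sigma^2}{(\alpha\beta)^4}\Big\rceil,\qquad T=\frac{(\alpha\beta)^4K}{\sigma^2}=\frac{\gamma^4KM^2}{\sigma^2N^2}.$$
Thus $T\sim K/n_0$ as $\beta\to0$, and $\beta^2\sqrt{n_0}\le C$.

Let $p_j(i)=\Pr[S_j=i]$ and
$$q_j(i)=\Pr[S_j=i,\ D_j>0]=p_j(i)-(1-\alpha)p_{j-1}(i).$$
Let $g_s$ be the centered Gaussian density of variance $s$. Gnedenko's local limit theorem gives
$$\max_i p_j(i)\le \frac{C}{\sqrt{j+1}},\qquad \sup_i\Big|\sigma\sqrt j\,q_j(i)-\alpha\, g_1\Big(\frac{i-\mu j}{\sigma\sqrt j}\Big)\Big|\to0. \tag{2}$$
We also use the standard bound $H(X)\le\frac12\ln\big(2\pi e(\operatorname{Var}X+\frac1{12})\big)$ for integer-valued $X$. "With high probability" means with probability tending to 1.

## 3. Proposed Method

We keep the fold (1) and replace cross-correlation by an average over clock paths. Given a precision $\Delta$, let $G$ be the event that $|S_j-\mu j|\le\Delta/4$ for all $j\le K$. Define the weight of a path started at $a$ by
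$$W(a,S)=\prod_{j\le K:\ D_j>0}\big(1+\beta\,t_j\,u_{a+S_j}\big).$$

> **Algorithm 1: Template matching under timing errors**
>
> **Input:** $x$, $t$, $M$, $\Delta$, $\rho$ and the step law. **Output:** an estimate of $m \bmod M$.
>
> 1. Compute the fold $y$.
> 2. For each $a\in\mathbb Z_M$, compute $\tilde Z_a=\mathbb E_S[\mathbf 1_G\,W(a,S)]$.
> 3. Cut $\mathbb Z_M$ into at most $M/\sqrt K+1$ arcs, called *cells*, of at most $\lceil\sqrt K\rceil$ points each. Let $\tilde Z_J$ be the average of $\tilde Z_a$ over the cell $J$.
> 4. Return a point of a cell that maximizes $\tilde Z_J$.

Dynamic programming over $(j,S_j)$ performs Step 2 in $O(MK\Delta^2)$ arithmetic operations. We first compute the score of the true position, and then compare it with the scores of false positions.

### 3.1 Downsampling

Any $M$ consecutive pairs $(x_i,y_{i\bmod M})$ are i.i.d. It is therefore convenient to begin with the *line model*. Here the pairs $(x_i,y_i)$, $i\in\mathbb Z$, are i.i.d., and $y_i$ is the sum of $x_i$ and $L-1$ further signs. Then
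$$\mathbb Eu_i=0,\qquad \mathbb Eu_i^2=1,\qquad \mathbb Eu_i^4\le3,\qquad \mathbb E[x_i\mid y]=u_i/\sqrt L.$$

Let $P_\nu$ be the law of the line model when $m\sim\nu$. Let $Q$ be the law under which $y$ is unchanged and $t$ is an independent uniform string. Given $y$, the $x_i$ are independent, and no position is read twice. Hence $W(a,S)$ is the density of $(y,t)$ with respect to $Q$, given $m=a$ and $S$. The unconditional density is
$$Z_\nu=\mathbb E_{a\sim\nu,\,S}\,W(a,S).$$

Under $P_\nu$, the template is uniform and independent of $(m,S)$, so $I(t;y)=\mathbb E_Q[Z_\nu\ln Z_\nu]$. When $m=0$ we write $Z$ for $Z_\nu$ and $h(K)$ for $I(t;y)$. Since earlier and later samples read disjoint parts of $x$,
$$t_{\le j}\text{ and }t_{>j}\text{ are independent given }(y,\ m+S_j). \tag{3}$$

Expanding the product gives $Z=\sum_{k\ge0}Z^{(k)}$, where $Z^{(0)}=1$ and
$$Z^{(k)}=\beta^k\sum_{\substack{0<j_1<\dots<j_k\le K\\ 0<i_1<\dots<i_k}}\ \prod_{b=1}^k q_{j_b-j_{b-1}}(i_b-i_{b-1})\;t_{j_b}u_{i_b},\qquad j_0=i_0=0. \tag{4}$$
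This is a directed polymer in the environment $t_ju_i$. That environment has rank one, so its entries are strongly dependent. However, an increasing matching between two finite sets is unique. **The monomials in (4) are therefore orthonormal under $Q$**, just as they would be in an independent environment.

**Lemma 1.** *In the line model:*

1. *If $a+S_j\ne a'+S'_j$ for all $j$, then $\mathbb E_Q[W(a,S)W(a',S')]=1$.*
2. *If $K\le\tau n_0$, then $\mathbb E_Q(Z^{(k)})^2\le(C\sqrt\tau)^k/\Gamma(k/2+1)$. In particular, $\mathbb E_QZ_\nu^2$ is bounded by a function of $\tau$.*
3. *If $K=n_0$ and $m=0$, then $I(t;\,y,S_{n_0})\le C$.*

*Proof.* (1) The two expansions have only the constant monomial in common.

(2) By (2), $\sum_iq_d(i)^2\le C/\sqrt d$. Comparison with a Dirichlet integral gives
$$\sum_{d_b\ge1,\ d_1+\dots+d_k\le K}\ \prod_b d_b^{-1/2}\le\frac{(\pi K)^{k/2}}{\Gamma(k/2+1)}. \tag{5}$$
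Orthonormality and $\beta^2\sqrt{n_0}\le C$ give the bound on $Z^{(k)}$. The bound on $Z_\nu$ follows by convexity.

(3) Let $Z(s)=\mathbb E_S[\mathbf 1_{S_{n_0}=s}W(0,S)]$. Given $y$ and $S_{n_0}=s$, the density of $t$ is $Z(s)/p_{n_0}(s)$. By Jensen's inequality,
$$I(t;y,S_{n_0})=H(S_{n_0})+\mathbb E\ln Z(S_{n_0})\le H(S_{n_0})+\ln\sum_s\mathbb E_QZ(s)^2 .$$
The expansion of $Z(s)$ is (4) with an extra factor $p_{n_0-j_k}(s-i_k)$. After squaring and summing over $s$, this factor contributes at most $Cd_{k+1}^{-1/2}$, where $d_{k+1}=n_0-j_k+1$.

The $k+1$ gaps sum to $n_0+1$, so one of them is at least $n_0/(k+1)$. Applying (5) to the others gives
$$\sum_s\mathbb E_QZ(s)^2\le \frac{1}{\sqrt{n_0}}\sum_{k\ge0}\frac{(k+1)^{3/2}C^{k+1}}{\Gamma(k/2+1)}\le\frac{C}{\sqrt{n_0}}.$$
Finally, $H(S_{n_0})\le\frac12\ln n_0+C$. ∎

### 3.2 Path averaging in low-dimensional space

Let $\xi$ be space-time white noise. On $0=s_0<s_1<\dots<s_k\le\tau$, with $z_0=0$, put
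$$f_k=\prod_{b=1}^kg_{s_b-s_{b-1}}(z_b-z_{b-1}),\qquad \mathcal Z_\tau=1+\sum_{k\ge1}\int f_k\,d\xi^{\otimes k}.$$
By time reversal, $\mathcal Z_\tau$ has the law of the solution at $(\tau,0)$ of the stochastic heat equation $\partial_s\mathcal Z=\frac12\partial_z^2\mathcal Z+\mathcal Z\xi$ with initial value 1. We use the following result of Ghosal and Lin, which builds on Das and Tsai [14].

**Theorem 1** ([15], constant initial data). *For every real $p>0$,*
$$\lim_{\tau\to\infty}\tau^{-1}\ln\mathbb E\mathcal Z_\tau^p=\frac{p^3-p}{24}.$$

The function $p\mapsto\ln\mathbb E\mathcal Z_\tau^p$ is convex, and its derivative at 1 is $\mathfrak h(\tau):=\mathbb E[\mathcal Z_\tau\ln\mathcal Z_\tau]$. Derivatives of convex functions converge wherever the limit is differentiable. Hence
$$\mathfrak h(\tau)/\tau\to1/12. \tag{6}$$

The next lemma adapts the chaos argument of [11, 12] to our rank-one environment.

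**Lemma 2.** *For each fixed positive integer $\tau$, we have $h(\tau n_0)\to\mathfrak h(\tau)$ as $\beta\to0$.*

*Proof.* We work under $Q$. Represent $(j,i)$ by the point $\big(j/n_0,\ (i-\mu j)/(\sigma\sqrt{n_0})\big)$. These points are the upper right corners of rectangular tiles of area $v=1/(\sigma n_0^{3/2})$ that partition $(0,\tau]\times\mathbb R$.

*The noise.* Let $\phi$ be a finite linear combination of indicators of bounded rectangles. Put
$$\xi_\beta(\phi)=\sum_jt_jA_j,\qquad A_j=\sqrt v\sum_i\phi(j,i)\,u_i.$$
Each $A_j$ involves only indices $i=\mu j+O(\sqrt{n_0})$. Hence $\mathbb EA_j^4=O(n_0^{-2})$, and $A_j,A_{j'}$ are independent unless $|j-j'|=O(\sqrt{n_0})$.

It follows that $\sum_jA_j^2$ has variance $O(n_0^{-1/2})$, while its mean tends to $\|\phi\|_2^2$. Also $\sum_jA_j^4\to0$ in probability. Therefore
$$\mathbb Ee^{\mathrm i\xi_\beta(\phi)}=\mathbb E\prod_j\cos A_j\to e^{-\|\phi\|_2^2/2}.$$
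So $\xi_\beta$ converges to $\xi$ jointly on any finite family of rectangles.

*The kernels.* Let $f_k^\beta$ equal $v^{-k/2}$ times the coefficient in (4) on the corresponding product of tiles, and zero elsewhere. Since $\alpha\beta n_0^{1/4}\sigma^{-1/2}\to1$, (2) gives $f_k^\beta\to f_k$ almost everywhere.

Integrating $(f_k^\beta)^2$ over the space variables gives
$$\prod_b\Big(n_0\beta^2\sum_iq_{j_b-j_{b-1}}(i)^2\Big).$$
By (2), this tends to $\prod_b(4\pi(s_b-s_{b-1}))^{-1/2}$, which is the corresponding integral of $f_k^2$. It is dominated by the integrable function $C^k\prod_b(s_b-s_{b-1})^{-1/2}$. The norms therefore converge, so $f_k^\beta\to f_k$ in $L^2$.

*The limit.* Approximate $f_k$ in $L^2$ by a finite linear combination $f$ of indicators of products $B_1\times\dots\times B_k$. Choose the $B_b$ to be bounded rectangles whose closed time intervals are disjoint and increasing.

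For small $\beta$, the ranges of $i$ in $B_1,\dots,B_k$ are also disjoint and increasing. Indeed, the drift across a time gap has order $n_0$, while the widths have order $\sqrt{n_0}$. Thus $\prod_b\xi_\beta(B_b)$ is a sum of the orthonormal monomials in (4).

Consequently, the $L^2$ distance between $Z^{(k)}$ and the polynomial in $\xi_\beta$ associated with $f$ tends to $\|f_k-f\|_2$. These polynomials converge jointly in law to the integrals $\int f\,d\xi^{\otimes k}$. Lemma 1(2) controls the terms with large $k$, so $Z\to\mathcal Z_\tau$ in law. The same lemma makes $Z\ln Z$ uniformly integrable. ∎

Lemma 2 concerns bounded $T$, whereas matching needs $T$ of order $\ln M$. The next theorem passes to long templates, with no restriction on how fast $T$ grows.

**Theorem 2.** *In the line model, let $\beta\to0$ and $T\to\infty$. Let $\nu$ be supported on at most $\lceil\sqrt K\rceil$ consecutive integers. Then*
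$$\frac{\ln Z_\nu}{T}\to\frac1{12}\quad\text{in }L^1(P_\nu).$$
*In particular, $I(t;y)\sim T/12$.*

*Proof.* Fix an integer $\tau\ge2$, and put $n=\tau n_0$ and $r=\lfloor K/n\rfloor-1\sim T/\tau$. We let $\tau\to\infty$ only after taking the other limits.

*Step 1: an upper bound on the mean.* By (3) and the chain rule, $h(k+n)\le h(k)+h(n)$. Also $h$ is nondecreasing. Convexity of relative entropy gives
$$\mathbb E\ln Z_\nu\le h(K)\le\lceil K/n\rceil\,h(n).$$
Lemma 2 and (6) now yield
$$\limsup\ \mathbb E\ln Z_\nu/T\le1/12. \tag{7}$$

*Step 2: blurring the start costs a bounded amount.* Consider a template of length $n_0+n$ started at 0. Call its first $n_0$ samples $t'$ and the rest $t''$. Then $t''$ is a template of length $n$ whose start has law $p_{n_0}$. By (3) and Lemma 1(3),
$$I(t'';y)=h(n_0+n)-I(t';y\mid t'')\ge h(n)-I(t';y,S_{n_0})\ge h(n)-C .$$

Next keep only the window $y_{1..R}$, where $R=\lceil4\mu n\rceil$. The event $S_{n_0+n}>R$ is independent of $y$, and has probability at most $C/n$ by Chebyshev's inequality. Outside this event, $t''$ is independent of the rest of $y$ given the window. So the window loses at most $(C/n)\,n\ln2$ nats.

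Let $Y$ be the density of $(y_{1..R},t'')$ with respect to $Q$. We obtain
$$\mathbb E\ln Y\ge h(n)-C,\qquad \mathbb E\ln^2Y=\mathbb E_Q[Y\ln^2Y]\le1+\mathbb E_QY^2=O_\tau(1). \tag{8}$$
The last bound follows from Lemma 1(2), because $Y$ is a conditional expectation of $Z_{p_{n_0}}$.

*Step 3: a law of large numbers.* Return to $P_\nu$. Take independent $V_1,\dots,V_r$ with law $p_{n_0}$, and define blurred origins $O_b=m+S_{bn}-V_b$. For an integer $o$, put
$$Y_b(o)=Y\big(y_{o+1..o+R},\ t_{bn+1..(b+1)n}\big).$$
Each $Y_b(O_b)$ has the law of $Y$ in Step 2.

Extend the clock and the template beyond time $K$. The triples
$$\zeta_j=\big(D_j,\ (y_i)_{m+S_{j-1}<i\le m+S_j},\ t_j\big)$$
are i.i.d. Let $E_b$ be the event that $S_{bn}-S_{(b-1)n}\ge V_b$ and $S_{(b+5)n}-S_{bn}\ge R$. Its probability tends to 1.

The variable $\mathbf 1_{E_b}\ln Y_b(O_b)$ depends only on $V_b$ and on the $\zeta_j$ with $(b-1)n<j\le(b+5)n$. By (8), the sum of these variables has variance $O_\tau(r)$. By Cauchy–Schwarz, $\mathbb E|\mathbf 1_{E_b^c}\ln Y_b(O_b)|\to0$. Hence
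$$\frac1r\sum_{b=1}^r\ln Y_b(O_b)-\mathbb E\ln Y\to0\quad\text{in }L^1. \tag{9}$$
This remains true after averaging over $V=(V_1,\dots,V_r)$.

*Step 4: the cost of guessing the origins.* Let $\pi$ be the law of $O=(O_1,\dots,O_r)$, and let $\pi'$ be its conditional law given $(m,S)$. Define a function of $(y,t)$ by
$$F=\sum_o\pi(o)\prod_{b=1}^rY_b(o_b).$$
Under $Q$ and given $y$, the factors are independent with mean 1. Thus $\mathbb E_QF=1$, and
$$P_\nu\big[Z_\nu\le e^{-\sqrt T}F\big]\le e^{-\sqrt T}\,\mathbb E_QF\to0. \tag{10}$$
Jensen's inequality gives
$$\ln F\ge\mathbb E_V\sum_b\ln Y_b(O_b)-\mathrm{KL}(\pi'\|\pi). \tag{11}$$

The divergence is nonnegative, and its mean is $H(O)-rH(V_1)$. The variable $O_1$ has variance at most $CK$, and each $O_b-O_{b-1}$ has variance $\sigma^2(n+2n_0)$. By (2), $H(V_1)\ge\frac12\ln n_0-C$. Therefore
$$\mathbb E\,\mathrm{KL}(\pi'\|\pi)\le r\big(\tfrac12\ln\tau+C\big)+\tfrac12\ln T+C .$$

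Fix $\varepsilon>0$, and take $\tau$ so large that $(\mathfrak h(\tau)-C)/\tau>\frac1{12}-\frac\varepsilon2$. Combining Lemma 2, (8)–(11) and Markov's inequality gives
$$\limsup\ P_\nu\Big[\frac{\ln Z_\nu}T<\frac1{12}-\varepsilon\Big]\le\frac{\ln\tau+C}{\varepsilon\tau}.$$
Letting $\tau\to\infty$ shows that the left side is zero.

*Step 5: concentration.* We always have $P_\nu[\ln Z_\nu<-z]\le e^{-z}$. Together with Step 4, this shows that the negative part of $\ln Z_\nu/T-\frac1{12}$ tends to zero in mean. By (7), so does the positive part. ∎

### 3.3 Matching position finding

We return to the cyclic fold. Distances in $\mathbb Z_M$ are cyclic.

**Theorem 3.** *Fix $\rho$, the step law and $\varepsilon\in(0,1)$. Suppose that $M\mid N$, $M\ge3\mu K$ and $M,N/M\to\infty$.*

*(a) If $T\ge(1+\varepsilon)\,12\ln(M/\sqrt K)$, then for any $\Delta$ with $\Delta/\sqrt K\to\infty$, the residue $m\bmod M$ can be found from $(y,t)$ to within $\Delta$, with high probability and in polynomial time.*

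*(b) If $T\le(1-\varepsilon)\,12\ln(M/\sqrt K)$, then for any $\Delta=o(M)$, every estimator based on $(y,t)$ is within $\Delta$ of $m\bmod M$ with probability tending to 0. Moreover, the law of $(y,t)$ is within $o(1)$ in total variation of the law of an independent pair.*

*Proof.* In (a), decrease $\Delta$ if necessary so that $\Delta\le\sqrt K\ln M$. In (b), define $G$ using $\sqrt K\ln M$, and let $\Delta$ denote this value until the last paragraph. Kolmogorov's inequality gives $\Pr[G^c]\le16\sigma^2K/\Delta^2\to0$. Note also that $M/\sqrt K\ge\sqrt{3\mu M}\to\infty$.

Let $Q$ again make $t$ independent of $y$. On $G$, a path stays in an arc of length at most $\mu K+\Delta/4+1$, which is eventually less than $M/2$. Hence $\tilde Z_a$ is the density with respect to $Q$ of the law of $(y,t)$ restricted to $G$, given $m\equiv a$. On $G$, the score of the true position or cell has the same law as in the line model.

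Two such arcs cannot cover the circle, so they lift together to the line. Two paths in $G$ that start more than $\Delta/2$ apart never meet at the same time. Lemma 1(1) therefore gives
$$\mathbb E_Q[\tilde Z_a\tilde Z_{a'}]\le1\qquad\text{if }\operatorname{dist}(a,a')>\Delta/2. \tag{12}$$

(a) Run Algorithm 1, and condition on the cell $J$ that contains $m\bmod M$. In the line model, with $\nu$ uniform on $J$, we have $\tilde Z_J\le Z_\nu$ and
$$P_\nu[\tilde Z_J\le Z_\nu/2]\le2\,\mathbb E_Q[Z_\nu-\tilde Z_J]=2\Pr[G^c]\to0 .$$
So Theorem 2 gives $\tilde Z_J>z:=(M/\sqrt K)^{1+\varepsilon/2}$ with high probability.

For a cell $J'$ at distance more than $\Delta/2$ from $J$, (12) gives
$$\mathbb E[\mathbf 1_G\tilde Z_{J'}]=\mathbb E_Q[\tilde Z_J\tilde Z_{J'}]\le1.$$
The probability that any such cell scores at least $z$ is at most $\Pr[G^c]+(M/\sqrt K+1)/z\to0$. With high probability, the error is therefore at most $\Delta/2+2\lceil\sqrt K\rceil\le\Delta$.

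(b) Now put $z=(M/\sqrt K)^{1-\varepsilon/2}$ and $\hat Z_a=\tilde Z_a\mathbf 1[\tilde Z_a\le z]$. In the line model started at 0, we have $\Pr[Z>z]\to0$. Along subsequences with $T\to\infty$, this follows from Theorem 2. Along subsequences with bounded $T$, it follows from $\Pr[Z>z]\le\mathbb E_QZ^2/z$ and Lemma 1(2). Since $\tilde Z_0\le Z$, we get $\mathbb E_Q\hat Z_a\to1$.

Fix an integer $k$ and cut the circle into $k$ nearly equal arcs. Let $\hat Z_A$ be the average of $\hat Z_a$ over one of these arcs $A$. Use (12) for distant pairs and $\mathbb E_Q[\hat Z_a\hat Z_{a'}]\le z$ for close pairs. This gives
$$\mathbb E_Q\hat Z_A^2\le1+\frac{z(\Delta+1)}{|A|}=1+o(1).$$
Thus $\hat Z_A\to1$ in $L^2(Q)$. The law of $(y,t)$ given $m\bmod M\in A$ dominates the measure $\hat Z_A\,Q$, so it is within $o(1)$ of $Q$ in total variation.

An estimate with error $o(M)$ narrows the true arc to three choices. It therefore succeeds with probability at most $3/k+o(1)$, and $k$ is arbitrary. ∎

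For example, let $M=cK$ with a constant $c\ge3\mu$. At the threshold, $\ln(M/\sqrt K)\sim\frac13\ln N$. The critical template length thus satisfies
$$K^3\sim\frac{4\sigma^2}{c^2\gamma^4}\,N^2\ln N .$$

### 3.4 Best matching position

The residues are now only approximate, so the coprime moduli of [1] are unsuitable. We use moduli with a large common factor, as in the robust Chinese Remainder Theorem [16].

**Theorem 4.** *Let $L(L+1)\mid N$. Suppose that both $M_1=N/L$ and $M_2=N/(L+1)$ satisfy the hypotheses of Theorem 3(a). Then for any $\Delta$ with $\Delta/\sqrt K\to\infty$, the template and the two folds determine $m$ to within $\Delta$ with high probability.*

*Proof.* The moduli have least common multiple $N$ and greatest common divisor $d=M_2/L\ge3\mu K/L$. Since $T\to\infty$, we have $\sqrt K/L\to\infty$, and hence $d/\sqrt K\to\infty$. We may therefore assume $2\Delta<d$.

Estimate both residues to within $\Delta/2$, and output any $\hat m$ consistent with both estimates. If the estimates are correct, then $\hat m-m$ is within $\Delta$ of a multiple of $M_1$ and within $\Delta$ of a multiple of $M_2$. These multiples differ by less than $d$, so they are equal. Their common value is a multiple of $N$. ∎

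### 3.5 Practical applications

**Very noisy channels with timing errors.** Theorem 2 also applies with $L=1$ and $\rho\to0$. Then $y=x$, and $\lim_Kh(K)/K$ is the information rate of the channel with uniform i.i.d. input. The limit exists by subadditivity. For a fixed deletion probability $\delta\in(0,1)$ and crossover probability $(1-\rho)/2$, the rate is
$$(1+o(1))\,\frac{(1-\delta)^2}{12\,\delta}\,\rho^4\quad\text{nats per output symbol, as }\rho\to0 .$$
Gallager's classical lower bound [17] is vacuous in this range.

**Storage for synchronization.** Suppose a receiver may store any summary of $x$, computed before the template arrives. The next theorem gives the optimal size. Its converse is a strong data-processing argument in the spirit of [5]. Its construction stores unusually large block sums, in the spirit of [6].

**Theorem 5.** *Fix $\rho$, $\varepsilon\in(0,1)$, and any step law with $\alpha>0$ and finite variance. Suppose that $\ln^5N\le K=o(N)$, $\Delta/\sqrt K\to\infty$ and $\Delta\le\sqrt K\ln N$. Put*
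$$B^*=\frac{N}{\gamma^2K}\log_2\frac{N}{\sqrt K}.$$
*Some summary of $(1+\varepsilon)B^*$ bits allows $m$ to be found to within $\Delta$ with high probability. No summary of $(1-\varepsilon)B^*$ bits does.*

*Proof.* The template wraps around with probability at most $\mu K/N\to0$. We may therefore take $0\le m<N$ and extend $x$ by fresh signs.

*Lower bound.* Condition on any randomness used by the encoder, and let the summary $\Sigma$ have $B$ bits. A sign of mean $b$ has entropy $\ln2-\psi(b)$, where
$$\psi(b)=\sum_{k\ge1}\frac{b^{2k}}{2k(2k-1)},\qquad\text{so that}\qquad\psi(\gamma b)\le\gamma^2\psi(b).$$
Put $b_i=\mathbb E[x_i\mid\Sigma,x_{<i}]$. The chain rule gives $\sum_i\mathbb E\psi(b_i)=I(x;\Sigma)\le B\ln2$.

Generate $D_j$ by drawing $D'_j$ from the step law conditioned to be positive, and then replacing it by 0 with probability $1-\alpha$. The index $i=m+S_{j-1}+D'_j$ is independent of $x$ and takes each value with probability at most $1/N$.

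Given $\Sigma$, $m$, the earlier steps, $D'_j$, $t_{<j}$ and $x_{<i}$, the sample $t_j$ has mean $\gamma b_i$. Hence
$$H(t_j\mid t_{<j},\Sigma,m)\ge\ln2-\frac{\gamma^2B\ln2}{N}.$$
Since $m$ is independent of $\Sigma$, summing over $j$ gives $I(m;t,\Sigma)\le\gamma^2KB\ln2/N$. By Fano's inequality, success requires this to be at least $(1-o(1))\ln(N/\sqrt K)$.

*Upper bound.* Fix a large $\theta$, and let $\kappa$ be the probability that a standard Gaussian exceeds $\theta$. Put
$$\ell=\lfloor\Delta/4\rfloor,\qquad \lambda=\frac{\gamma\theta}{\sqrt\ell},\qquad A=\Big\lfloor\frac{\kappa\gamma^2\theta^2K}{(2+\varepsilon)\ln(N/\sqrt K)}\Big\rfloor .$$
The hypotheses give $\ell=o(A)$. At each multiple of $A$, take a block of $\ell$ entries if it fits in $[0,N)$. Mark the block if its sum is at least $\theta\sqrt\ell$. The summary is the set of marked blocks.

The marks are i.i.d. with probability $\kappa+o(1)$. With high probability they can be stored in $(1+o(1))(N/A)H_2(\kappa)$ bits, where $H_2$ is the binary entropy in bits. As $\theta\to\infty$, we have $H_2(\kappa)\sim\kappa\theta^2/(2\ln2)$. For large fixed $\theta$, the size is therefore at most $(1+\varepsilon)B^*$.

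Let $w_i$ indicate that $i$ lies in a marked block. Among the multiples $c$ of $\lceil\sqrt K\rceil$ in $[0,N)$, output one that maximizes
$$\Lambda(c)=\sum_{j=1}^Kw_{c+\lfloor\mu j\rfloor}\big(\lambda t_j-\lambda^2/2\big).$$
Condition on $m$ and the path. With high probability, $m+2\mu K<N$ and $\max_j|S_j-\mu j|\le(\Delta\sqrt K)^{1/2}=o(\ell)$.

First let $c$ be the candidate nearest to $m$. There are $(1+o(1))K\ell/A$ indices $j$ for which $c+\lfloor\mu j\rfloor$ lies in a block. With high probability over the path, a fraction $\alpha+o(1)$ of them have $D_j>0$ and read an entry of that same block. For these indices, exchangeability within the block gives
$$\mathbb E[w_{c+\lfloor\mu j\rfloor}t_j]\ge(\kappa+o(1))\,\rho\theta/\sqrt\ell.$$
For the other indices this expectation is zero. Thus
$$\mathbb E\Lambda(c)\ge(1-o(1))\frac{\kappa\gamma^2\theta^2K}{2A}\ge\Big(1+\frac\varepsilon2-o(1)\Big)\ln\frac N{\sqrt K}.$$
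The $O(\ln N)$ blocks involved contribute independent terms of bounded variance. So $\Lambda(c)>(1+\varepsilon/4)\ln(N/\sqrt K)$ with high probability.

Now let $c<m-\Delta$. Any block containing $c+\lfloor\mu j\rfloor$ lies strictly to the left of $m+S_j$. Hence $t_j$ is a uniform sign independent of $t_{<j}$ and of the first $j$ weights. Integrating out $t_K,t_{K-1},\dots$ in turn, and using $\cosh\lambda\le e^{\lambda^2/2}$, gives $\mathbb Ee^{\Lambda(c)}\le1$. For $c>m+\Delta$, the same argument works in the opposite order.

By Markov's inequality and a union bound over at most $N/\sqrt K+1$ candidates, with high probability none of these scores reaches $(1+\varepsilon/4)\ln(N/\sqrt K)$. ∎

## 4. Comparison of Results

Table 1 collects the bounds, each under the hypotheses of its source. They are asymptotic, and we report no simulations.

**Table 1.** Storage for locating a template in a random binary signal.

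| Summary | Clock | Size | Status |
|---|---|---|---|
| Fold [1] | perfect | $O\big(\frac NK\log N\big)$ sums | sufficient |
| Fourier samples [4] | perfect | $O\big(\frac NK\log N\big)$ coefficients | sufficient |
| One fold (Theorem 3) | $\sigma>0$ | $\dfrac{\sigma N}{\gamma^2}\sqrt{\dfrac{12\ln(M/\sqrt K)}{K}}$ sums | sharp, for $m\bmod M$ |
| Arbitrary (Theorem 5) | $\sigma\ge0$ | $\dfrac{N}{\gamma^2K}\log_2\dfrac N{\sqrt K}$ bits | sharp |

Where both theorems apply, a critical fold has on the order of $\sqrt{K/\log N}$ times as many entries as an optimal summary has bits.

## 5. Conclusions and Future Work

In the regime studied here, any fixed rate of timing errors makes the information in a fold quadratic in the compression ratio $M/N$. We determined its leading constant and the resulting all-or-nothing threshold, together with the optimal size of an unrestricted summary.

Our converse for folding concerns a single fold with $M\ge3\mu K$. It applies to any method that, like [1], extracts a residue from each fold separately. It does not cover joint decoding of several folds, or templates that wrap around the fold. It also remains open whether the threshold can be attained in time nearly linear in $M$.
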